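# Trust Region Rosenbrock Methods for Computing the Limit of a Gradient Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Kelley, Liao and Tam control a second order Rosenbrock method for gradient systems by a trust region ratio. Their theorems do not identify the equilibrium that is found, and we show that their iterates can converge to a point that is not an equilibrium. We keep their formula and change the time step control. For $C^2$ potentials and bounded iterates, the gradients then tend to zero. Suppose further that the Hessian is Lipschitz continuous near the exact trajectory, and that this trajectory ends at a local minimizer, possibly nonisolated, with Łojasiewicz exponent $1-1/m$. For a small enough tolerance, the iterates follow the trajectory for all time and converge to a minimizer close to its limit. With the tolerance matched to a budget of $N$ evaluations, the error in the limit is $O(N^{-2})$ if $m<3$, a negative power of $N$ if $m=3$, and $O((\log N)^{-3/(2(m-3))})$ if $m>3$. The constants involve neither the dimension nor an upper bound for the Hessian. For $m\ne3$ no deterministic method has a better worst-case order. For $m<3$ the final convergence is quadratic.

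**Keywords:** Trust region method, Rosenbrock method, gradient system, Łojasiewicz inequality, pseudo-transient continuation, complexity.

## 1. Introduction

Let $f\in C^2(\mathbb R^n)$ and consider the gradient system
$$\dot x(t)=-\nabla f(x(t)),\qquad x(0)=x_0. \tag{1.1}$$
An optimization method is asked for some equilibrium of (1.1). A steady state computation is asked for a particular one, namely $x_\infty=\lim_{t\to\infty}x(t)$. When there are several equilibria, or a continuum of them, these are different problems.

Luo, Kelley, Liao and Tam [15], following Higham's work on the linearized implicit Euler method [8], select the time step of a two-stage Rosenbrock formula by a trust region ratio. One of their motives is that standard globalizations of Newton's method may end at a nonphysical steady state. For bounded iterates they prove that the gradient tends to zero along a subsequence, either of the iterates or of the internal stage points [15, Theorem 3.1]. If the iterates converge to a minimizer with positive definite Hessian, the rate is superlinear [15, Theorem 3.3]. Neither result relates the iterates to $x_\infty$. We shall see that their method can miss $x_\infty$ with arbitrarily small initial time steps, and can even converge to a nonstationary point of a strongly convex function.

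The closest result that identifies the limit is due to Kelley and Keyes [11]; see also [3]. They show that pseudo-transient continuation reaches $x_\infty$ if the initial step is small enough and $x_\infty$ is a stable equilibrium with nonsingular Jacobian. Error bounds that are uniform in time are likewise classical near linearly stable equilibria [19]. Bounds for Rosenbrock methods that do not deteriorate with stiffness are known on finite intervals [6, 14, 17].

In optimization, the Łojasiewicz inequality [13] gives convergence of descent sequences to a single point [1, 2, 16]. Superlinear convergence to nonisolated solutions is known under error bounds [12, 18, 21], and recent second order methods find approximate stationary points at a nearly optimal cost [7]. These results do not bound the cost of approximating $x_\infty$. We know of no earlier determination of that cost when $\nabla^2f(x_\infty)$ is singular.

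In this paper we give the formula of [15] a new control with one tolerance $\theta$. For every $\theta$, both convergence theorems of [15] remain valid, and the first is strengthened to $\nabla f(x_k)\to0$.

Our main result, Theorem 3.7, assumes that the Hessian is Lipschitz continuous near the trajectory, that $x_\infty$ is a local minimizer, and that $(f-f(x_\infty))^{1-1/m}\le\beta\|\nabla f\|$ near $x_\infty$. Every real analytic $f$ satisfies these conditions, for some $m$ and $\beta$, along each trajectory that ends at a local minimizer. For small $\theta$ we prove that the iterates converge, and that after $21/\theta$ steps their distance from $x_\infty$ is at most a constant times
$$E(\theta)=\begin{cases}\theta^2,& 2\le m<3,\\ \theta^{\alpha},& m=3,\\ (\log(1/\theta))^{-3/(2(m-3))},& m>3,\end{cases} \tag{1.2}$$
where $\alpha>0$. The constant and $\alpha$ depend on the data listed in Definition 3.2, which include the initial gradient norm and a lower bound for the Hessian along the trajectory. They do not depend on $n$ or on the largest eigenvalue of the Hessian. For $m<3$ the convergence is eventually quadratic, even if the minimizers are not isolated.

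Theorem 4.1 shows that the first and third lines of (1.2) are optimal among deterministic methods, and that $\alpha$ cannot be chosen independently of the data. Thus the cost of locating $x_\infty$ changes from polynomial to exponential at the Łojasiewicz exponent $2/3$.

Section 2 states the method and studies a single step. Section 3 contains the convergence analysis, Section 4 the lower bounds, and Section 5 some closing comments. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $B(x,r)$ for a closed ball.

## 2. Trust region Rosenbrock methods

Put $\gamma=1-\sqrt2/2$ and $b=(\sqrt2-1)/2$, so that $b=\gamma/\sqrt2$ and $\gamma-b=\gamma^2$. At a point $x$ with $g=\nabla f(x)$ and $G=\nabla^2f(x)$, the Rosenbrock step $s$ of [15] with time step $h=1/\lambda$ is defined by
$$(\lambda I+\gamma G)d=-g,\qquad(\lambda I+\gamma G)s=-\nabla f(x+bd). \tag{2.1}$$
If $f$ is quadratic, then $s=-h\varphi(hG)g$ and the new gradient is $R(hG)g$, where
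$$\varphi(z)=\frac{1+\gamma^2z}{(1+\gamma z)^2},\qquad R(z)=1-z\varphi(z)=\frac{1-(1-2\gamma)z}{(1+\gamma z)^2}.$$
We have $R(z)=e^{-z}+O(z^3)$ and $(1+z)\varphi(z)=1+z/(2(1+\gamma z)^2)$. These formulas give, for $z\ge-1/2$,
$$\tfrac12\le(1+z)\varphi(z)\le\tfrac32,\qquad(1+z)|R(z)|\le5,\qquad|R(z)|\le1+2\max\{0,-z\}. \tag{2.2}$$

**Algorithm 2.1**

**Step 0: Initialization.** Choose $x_0$, a tolerance $\theta\in(0,1)$, and constants $0<\tau\le10^{-3}$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. Set $t_0=0$, $\kappa_0=1$ and $k=0$.

**Step 1: Model and time step.** Let $g_k=\nabla f(x_k)$, $G_k=\nabla^2f(x_k)$ and $q_k(s)=g_k^Ts+\frac12s^TG_ks$. Stop if $g_k=0$. With $p(t)=\max\{\theta^3,t^{3/4},t^2\}$, set
$$\lambda_k=\frac1{h_k}=\frac{\kappa_k}{\theta}\cdot\begin{cases}1/p(t_k),&t_k<\theta^{-1/8},\\ \|g_k\|,&t_k\ge\theta^{-1/8}.\end{cases} \tag{2.3}$$

**Step 2: Trial step.** If $\lambda_kI+\gamma G_k\succ0$, obtain $s_k$ from (2.1). Otherwise set $\rho_k=-1$ and go to Step 4.

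**Step 3: Ratio.** If $\|s_k\|\le\sqrt\theta$ and
$$-q_k(s_k)\ge\tau\max\Big\{\frac{\|g_k\|^2}{\lambda_k+\|G_k\|},\ \lambda_k\|s_k\|^2,\ \|s_k\|\,\|\nabla f(x_k+s_k)\|\Big\}, \tag{2.4}$$
set $\rho_k=(f(x_k+s_k)-f(x_k))/q_k(s_k)$. Otherwise set $\rho_k=-1$.

**Step 4: Acceptance.** If $\rho_k\ge\eta_1$, set $x_{k+1}=x_k+s_k$ and $t_{k+1}=t_k+h_k$. Otherwise set $x_{k+1}=x_k$ and $t_{k+1}=t_k$.

**Step 5: Update.** Set
$$\kappa_{k+1}=\begin{cases}\gamma_2\kappa_k,&\rho_k<\eta_1,\\ \kappa_k,&\eta_1\le\rho_k<\eta_2,\\ \max\{1,\gamma_1\kappa_k\},&\rho_k\ge\eta_2.\end{cases}$$
Increase $k$ by one and return to Step 1.

An iteration needs one factorization and evaluations at two new points. No local error estimate is formed. The first line of (2.3) is a graded mesh, and the second is the residual-based rule of pseudo-transient continuation [11]. Letting the ratio act on a multiplier $\kappa_k$ is a device from Levenberg–Marquardt methods [5].

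In [15] the ratio acts on $\lambda_k$ directly. With the parameters recommended there, a step with $\rho_k\ge3/4$ is accepted and $\lambda_k$ is halved. In place of our tests in Step 3, it is required that
$$-q_k(s_k)\ge10^{-4}\|g_k\|\min\{\|s_k\|,\|g_k\|/\|G_k\|\}. \tag{2.5}$$
Two examples explain why we depart from this control. The first exploits a spurious fixed point, a phenomenon familiar from Runge–Kutta methods [9].

**Example 2.2.** Take a smooth strongly convex $f$ on $\mathbb R$ with $f'(x)=1+x$ for $|x|\le0.1$ and $f'(x)=(x+1/\sqrt2)/4$ for $|x+1/\sqrt2|\le0.1$. If $0<x\le0.01$ and $0<\lambda\le x/10$, then $x+bd$ lies in the second interval, and
$$s=-\frac{x(\lambda+\gamma^2)+\lambda/\sqrt2}{4(\lambda+\gamma)^2}\in\Big[-\frac x2,-\frac x5\Big].$$
Condition (2.5) holds and $\rho=1$. The new pair $(x+s,\lambda/2)$ satisfies the same restrictions as $(x,\lambda)$. Hence the method of [15] converges to $0$, although $f'(0)=1$. The stage-point alternative in [15, Theorem 3.1] therefore cannot be deleted.

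**Example 2.3.** Apply the method of [15] to $f(x)=x^2/2$ with $x_0=1$ and $h_0=2^{-j}$. Every step satisfies (2.5) with $\rho=1$. Thus $x_k=\xi_{k-j}/\xi_{-j}\to0$, where $\xi_l=\prod_{i=-\infty}^{l-1}R(2^i)$.

All iterates and stage points lie in $X/\xi_{-j}$, where $X$ is a countable set, independent of $j$, that accumulates only at $0$ and $1$. Since $\xi_{-j}\to1$, some interval in $(0,1)$ is avoided for all large $j$. Alter $f$ smoothly inside that interval so that the exact trajectory ends there, at a nondegenerate minimizer. The iterates still converge to $0$ for all large $j$.

The next lemma gives a condition for success that involves no upper bound on $G$.

**Lemma 2.4.** *There is $\varepsilon_0>0$, depending only on $\eta_2$, with the following property. Let $g\ne0$, $\lambda>0$ and $G\succeq-\frac\lambda2I$. Let $\sigma$ be the smallest eigenvalue of $\lambda I+G$, and put $\ell=\|(\lambda I+G)^{-1}g\|$. Suppose that $\|\nabla^2f(u)-G\|\le\omega$ on $B(x,2\ell)$, where $\omega\le\varepsilon_0\sigma$. Then the step (2.1) satisfies*
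$$\|s\|\le2\ell,\qquad\|s+h\varphi(hG)g\|\le3\omega\ell/\sigma,\qquad\|\nabla f(x+s)\|\le5(\lambda+\omega)\ell, \tag{2.6}$$
*as well as $-q(s)\ge\lambda\ell^2/20$ and (2.4). If also $2\ell\le\sqrt\theta$, then $\rho\ge\eta_2$.*

**Proof.** Let $A=\lambda I+\gamma G$. Then $A\succeq\gamma(\lambda I+G)\succ0$, $\|d\|\le\ell/\gamma$ and $\|GA^{-1}\|\le1/\gamma$. Write
$$\nabla f(x+bd)=g+bGd+w,\qquad\|w\|\le\omega b\|d\|\le\omega\ell/\sqrt2.$$
Then $s=\bar s-A^{-1}w$ with $\bar s=-h\varphi(hG)g$, and consequently
$$\|s-\bar s\|\le3\omega\ell/\sigma,\qquad\|G(s-\bar s)\|\le3\omega\ell.$$
By (2.2), $\|\bar s\|\le\frac32\ell$ and $\|g+G\bar s\|=\|R(hG)g\|\le5\lambda\ell$. If $\varepsilon_0\le1/6$, we get $\|s\|\le2\ell$, and hence $\|\nabla f(x+s)-g-Gs\|\le2\omega\ell$. This proves (2.6).

Put $U=g^T(\lambda I+G)^{-1}g$. Then
$$U\ge\sigma\ell^2\ge\lambda\ell^2/2,\qquad U\ge\|g\|^2/(\lambda+\|G\|).$$
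Along an eigenvector of $hG$ with eigenvalue $z$, the contribution to $-q(\bar s)$ is $h\varphi(z)(1-\frac12z\varphi(z))$ times the squared component of $g$. So (2.2) gives $-q(\bar s)\ge U/8$. Using $\lambda\le2\sigma$, we also have
$$|q(s)-q(\bar s)|\le5\lambda\ell\,\frac{3\omega\ell}\sigma+\frac{9\omega^2\ell^2}{2\sigma}\le31\varepsilon_0U,$$
$$|f(x+s)-f(x)-q(s)|\le2\omega\ell^2\le2\varepsilon_0U.$$
For small $\varepsilon_0$ it follows that $-q(s)\ge U/10$, and that the ratio of actual to predicted reduction is at least $1-20\varepsilon_0\ge\eta_2$. The three terms in the maximum in (2.4) are at most $U$, $8U$ and $21U$. Since $\tau\le10^{-3}$, (2.4) holds. □

## 3. The convergence analysis

We begin with the setting of [15]. Here the tolerance is arbitrary.

**Theorem 3.1.** *Let $f\in C^2(\mathbb R^n)$, and suppose that Algorithm 2.1 generates an infinite bounded sequence. Then $\|g_k\|\to0$. If, moreover, $x_k$ converges to a point $x^\star$ with $\nabla^2f(x^\star)\succ0$, then the convergence is Q-superlinear.*

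**Proof.** Let $M$ bound $\|\nabla^2f\|$ within distance one of the convex hull of the iterates. By Lemma 2.4 with $\omega=2M$, there is $\Lambda$ such that $\lambda_k\ge\Lambda$ implies $\rho_k\ge\eta_2$.

Suppose that $\|g_k\|\ge\varepsilon>0$ for all large $k$. Then $\lambda_k/\kappa_k$ lies between two positive constants. Since $\kappa_k$ increases only when $\lambda_k<\Lambda$, both $\kappa_k$ and $\lambda_k$ are bounded. Infinitely many steps are therefore accepted. By the first term in (2.4), each lowers $f$ by a fixed amount, which is impossible. Hence $\liminf\|g_k\|=0$.

If $\limsup\|g_k\|>2\varepsilon>0$, there are infinitely many disjoint index ranges $[i,j]$ with $\|g_i\|\le\varepsilon$, $\|g_j\|\ge2\varepsilon$, and $\|g_k\|>\varepsilon$ for $i<k\le j$. The third term in (2.4) gives
$$f(x_i)-f(x_j)\ge\eta_1\tau\varepsilon\|x_j-x_i\|\ge\eta_1\tau\varepsilon^2/M$$
on each range, which is again impossible. Thus $g_k\to0$.

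Now let $x_k\to x^\star$ with $\nabla^2f(x^\star)\succ0$. For large $k$, Lemma 2.4 applies whatever the value of $\lambda_k$, with $\sigma_k$ bounded away from zero, $\ell_k=O(\|g_k\|)$ and $\omega_k\to0$. So eventually $\rho_k\ge\eta_2$, then $\kappa_k=1$, and then $\lambda_k=\|g_k\|/\theta\to0$. By (2.6), $\|g_{k+1}\|=o(\|g_k\|)$. Near $x^\star$, the quantities $\|g_k\|$ and $\|x_k-x^\star\|$ are comparable. □

To identify the limit we need information about the exact trajectory.

**Definition 3.2.** Let $m\ge2$, $\beta\ge1$ and $0<r\le1$. The class $\mathcal P(m,\beta,r)$ consists of the pairs $(f,x_0)$, in any dimension, such that $f\in C^2(\mathbb R^n)$, the solution of (1.1) converges to a point $x_\infty$, and the following hold with $F=f-f(x_\infty)$.

- **(H1)** $\nabla^2f$ is $\beta$-Lipschitz on $B(x(t),r)$ for each $t\ge0$.
- **(H2)** $\|\nabla f(x_0)\|\le\beta$, and $\nabla^2f(x(t))\succeq-\beta I$ for all $t\ge0$.
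- **(H3)** $F\ge0$ and $F^{1-1/m}\le\beta\|\nabla f\|$ on $B(x_\infty,r)$.
- **(H4)** $x(t)\in B(x_\infty,r/4)$ for $t\ge\beta$.

By continuity, (H1) also holds on $B(x_\infty,r)$. If $f$ is real analytic and $x_\infty$ is a local minimizer, the Łojasiewicz inequality [13] supplies (H3), and the pair belongs to one of these classes. The case $m=2$ is the Polyak–Łojasiewicz condition, which includes nondegenerate minimizers and Morse–Bott manifolds of minimizers [18].

In the rest of this section, $C$ and $c$ denote positive constants that depend only on $m,\beta,r$ and on the constants in Step 0 other than $\theta$. Let $\nu(t)=\max\{0,-\lambda_{\min}(\nabla^2f(x(t)))\}$, and define
$$\zeta(t)=\begin{cases}e^{-t/(2\beta^2)},&m=2,\\(1+t)^{-1/(m-2)},&m>2,\end{cases}\qquad W(t)=\begin{cases}1,&m=2,\\(1+t)^5,&m>2.\end{cases}$$

**Lemma 3.3.** *Let $(f,x_0)\in\mathcal P(m,\beta,r)$.*

*(a) If $u\in B(x_\infty,r/2)$ and $m\beta F(u)^{1/m}\le r/4$, there is a local minimizer $z$ with $F(z)=0$ and $\|u-z\|\le m\beta F(u)^{1/m}$.*

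*(b) For all $t\ge0$,*
$$F(x(t))\le C\zeta(t)^m,\qquad\|x(t)-x_\infty\|+\|\dot x(t)\|\le C\zeta(t),\qquad\nu(t)\le C\zeta(t)^{m/3}.$$

**Proof.** Along any solution of the differential equation in $B(x_\infty,r)$, as long as $F>0$, (H3) gives
$$\frac d{dt}F^{1/m}\le-\frac{\|\dot x\|}{m\beta},\qquad\frac d{dt}F\le-\beta^{-2}F^{2-2/m}. \tag{3.1}$$
By the first inequality, the solution starting at $u$ has length at most $m\beta F(u)^{1/m}$. It remains in $B(x_\infty,3r/4)$ and converges to an equilibrium $z$, at which $F(z)=0$ by (H3). This proves (a).

Since $\ddot x=-\nabla^2f(x)\dot x$, (H2) yields
$$\|\dot x(t)\|\le e^{\beta(t-s)}\|\dot x(s)\|\qquad(t\ge s). \tag{3.2}$$
Thus $\|\dot x\|\le C$ on $[0,\beta]$. By (H3) and (H4), $F(x(\beta))\le C$, and hence $F(x_0)\le C$. Integrating (3.1) from time $\beta$ gives the bounds for $F(x(t))$ and $\|x(t)-x_\infty\|$. For $t\ge1$, (3.2) gives
$$\|\dot x(t)\|^2\le C\int_{t-1}^t\|\dot x\|^2\le CF(x(t-1))\le C\zeta(t)^2.$$

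Finally, let $t\ge\beta$ and $\nu(t)>0$, and let $v$ be a unit eigenvector for the eigenvalue $-\nu(t)$. Averaging the Taylor expansions at $x(t)\pm\delta v$ gives
$$0\le F(x(t))-\tfrac12\nu(t)\delta^2+\tfrac16\beta\delta^3\qquad(0<\delta\le r/2).$$
In particular $F(x(t))>0$. If $F(x(t))^{1/3}\le r/2$, take this number for $\delta$. Otherwise use $\nu\le\beta$. In both cases $\nu(t)\le CF(x(t))^{1/3}$. For $t<\beta$ use (H2). □

The range $2<m<3$ reduces to $m=2$.

**Lemma 3.4.** *If $2<m<3$, then $\mathcal P(m,\beta,r)\subset\mathcal P(2,\beta',r/4)$ for some $\beta'$ depending only on $m,\beta,r$.*

**Proof.** By Lemma 3.3(b), we only need to prove $F(u)\le C\|\nabla f(u)\|^2$ for $u\in B(x_\infty,r/4)$. Where $F(u)\ge c$, this follows from (H3). So let $F(u)$ be small, take $z$ from Lemma 3.3(a), and put $H=\nabla^2f(z)\succeq0$.

Let $\mu\in(0,\beta r/2]$ be an eigenvalue of $H$, with unit eigenvector $v$. At $z+(\mu/\beta)v$ we have $F\ge\mu^3/(3\beta^2)$ and $\|\nabla f\|\le3\mu^2/(2\beta)$. Then (H3) gives $\mu^{1-3/m}\le C$, that is, $\mu\ge c$. Hence all nonzero eigenvalues of $H$ are at least $c$.

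With $w=u-z$, Taylor's formula now gives
$$F(u)\le\tfrac12w^THw+C\|w\|^3\le C\|Hw\|^2+C\|w\|^3\le C\|\nabla f(u)\|^2+CF(u)^{3/m}.$$
Since $3/m>1$, the last term is at most $F(u)/2$ when $F(u)$ is small. □

The derivatives $\ddot x$ and $\dddot x$ are not bounded uniformly over the class. Time-weighted energy estimates, of the kind used for parabolic equations [20], provide a substitute.

**Lemma 3.5.** *For $(f,x_0)\in\mathcal P(m,\beta,r)$, the function $\ddot x$ is locally Lipschitz, and*
$$\int_0^t\max\{s^{3/2},s^4\}\,\|\dddot x(s)\|\,ds\le CW(t).$$

**Proof.** Put $v=\dot x$, $w=\ddot x$, $G(t)=\nabla^2f(x(t))$ and $J=G+\beta I\succeq0$. By (H1) and Lemma 3.3, $G$ is Lipschitz with $\|\dot G\|\le C$. We have $w=-Gv$ and, almost everywhere, $\dot w=-Gw-\dot Gv$. Consider the nonnegative functions
$$a_0=\|v\|^2,\quad a_1=v^TJv,\quad a_2=\|w\|^2,\quad a_3=w^TJw,\quad a_4=\|\dot w\|^2.$$
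Differentiation gives
$$\begin{aligned}
\dot a_0&=-2a_1+2\beta a_0,\\
\dot a_1&=-2a_2+2\beta w^Tv+v^T\dot Gv,\\
\dot a_2&=-2a_3+2\beta a_2-2w^T\dot Gv,\\
\dot a_3&=-2a_4+2\dot w^T(\beta w-\dot Gv)+w^T\dot Gw.
\end{aligned}$$
Hence $\dot a_j\le-a_{j+1}+C(a_0+\dots+a_j)$ for $0\le j\le3$.

Fix $s\ge0$. By (3.2), $\int_s^{s+2}a_0\le Ca_0(s)$. Multiply the $j$th inequality by $(t-s)^j$, integrate by parts over $[s,s+2]$, and discard the boundary term at $s+2$, which has a favorable sign. Induction on $j$ gives $\int_s^{s+2}(t-s)^ja_{j+1}\,dt\le Ca_0(s)$. In particular,
$$\int_s^{s+2}(t-s)^3\|\dddot x(t)\|^2dt\le C\|\dot x(s)\|^2\le C\zeta(s)^2.$$
The Cauchy–Schwarz inequality now yields $\int_0^2t^{3/2}\|\dddot x\|\,dt\le C$ and $\int_{s+1}^{s+2}\|\dddot x\|\,dt\le C\zeta(s)$. Multiply the latter bound by $(s+2)^4$ and sum over the integers $s\ge1$ with $s+1<t$. □

We next bound the error of one step by a third difference of the exact solution. As in [4], only negative curvature amplifies the error to first order.

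**Lemma 3.6.** *Let $(f,x_0)\in\mathcal P(m,\beta,r)$. There is $c_1>0$, depending only on $m,\beta,r,\eta_2$, with the following property. Suppose that $0<h\le c_1$ and $e:=\|u-x(t)\|\le c_1$. Then the step $s$ from $u$ satisfies the hypotheses of Lemma 2.4, unless $\nabla f(u)=0$, in which case $s=0$. Moreover,*
$$\ell\le2(e+h\|\dot x(t)\|),\qquad h\|\nabla f(u+s)\|^2\le-Cq(s), \tag{3.3}$$
*and*
$$\|u+s-x(t+h)\|\le\big(1+Ch(\nu(t)+e)\big)e+C\|\Delta^3x\|+Ch^3\|\dot x(t)\|^2, \tag{3.4}$$
*where $\Delta^3x=x(t+h)-3x(t+\frac{2h}3)+3x(t+\frac h3)-x(t)$.*

**Proof.** Let $g$ and $G$ be the gradient and Hessian at $u$. Put $y=x(t)$ and $\delta=e+h\|\dot x(t)\|$. For small $c_1$, all points used below lie in $B(y,r)$. On that ball the remainder $Q(z)=\nabla f(z)-g-G(z-u)$ satisfies $\|Q(z)\|\le\frac\beta2\|z-u\|^2$. Also
$$G\succeq-(\nu(t)+\beta e)I\succeq-\tfrac\lambda2I.$$

We have $g=-\dot x(t)+G(u-y)-Q(y)$, together with $\|(\lambda I+G)^{-1}\|\le2h$ and $\|(\lambda I+G)^{-1}G\|\le1$. Hence $\ell\le2\delta$. Lemma 2.4 applies with $\omega=2\beta\ell\le\varepsilon_0\lambda/2$. It gives the second inequality in (3.3), and
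$$\|s+h\varphi(hG)g\|\le Ch\delta^2. \tag{3.5}$$

Let $z(\cdot)$ solve the linearized problem $\dot z=-g-G(z-u)$ with $z(0)=y$. For $0\le t'\le h$ we have $\|e^{-t'G}\|\le e^{1/2}$ and, by (3.2), $\|x(t+t')-u\|\le C\delta$. Variation of constants gives
$$\|x(t+t')-z(t')\|\le Ch\delta^2\qquad(0\le t'\le h). \tag{3.6}$$

Put $\tilde g=g+G(y-u)$, and let $\tilde y=y-h\varphi(hG)\tilde g$ be the Rosenbrock approximation to $z(h)$. Then
$$u-h\varphi(hG)g-\tilde y=R(hG)(u-y). \tag{3.7}$$
Let $\Delta^3z$ be the third difference of $z(\cdot)$ on $[0,h]$. Along an eigenvector of $hG$ with eigenvalue $\mu$, the vectors $\tilde y-z(h)$ and $\Delta^3z$ are obtained by multiplying $\tilde g$ by
$$h\,\frac{R(\mu)-e^{-\mu}}{\mu}\qquad\text{and}\qquad-h\,\frac{(1-e^{-\mu/3})^3}{\mu},$$
respectively. Both factors are zero at $\mu=0$. Their quotient is bounded on $[-\frac12,\infty)$, because $R$ is bounded there and $R(\mu)-e^{-\mu}=O(\mu^3)$. With (3.6) we obtain
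$$\|\tilde y-z(h)\|\le C\|\Delta^3z\|\le C\|\Delta^3x\|+Ch\delta^2. \tag{3.8}$$
By (2.2), $\|R(hG)\|\le1+2h(\nu(t)+\beta e)$. Combining (3.5)–(3.8) with $\delta^2\le2e^2+2h^2\|\dot x(t)\|^2$ proves (3.4). □

We can now prove the main result. A run that stops with $g_k=0$ is regarded as continuing with accepted steps $s=0$ and $h=\theta p(t)$.

**Theorem 3.7.** *There are positive constants $\theta_0$, $C$ and $\alpha$, depending only on $m,\beta,r$ and on the constants in Step 0 other than $\theta$, such that the following holds. Let $(f,x_0)\in\mathcal P(m,\beta,r)$ and $0<\theta\le\theta_0$, and let $E(\theta)$ be given by (1.2).*

*(i) The iterates of Algorithm 2.1 converge to a local minimizer $x^\star$ with $f(x^\star)=f(x_\infty)$, and*
$$\sup_{k\ge0}\|x_k-x(t_k)\|\le CE(\theta).$$

*(ii) For all $k\ge21/\theta$ we have $\|x_k-x_\infty\|\le CE(\theta)$. In particular $\|x^\star-x_\infty\|\le CE(\theta)$, and $x^\star=x_\infty$ if no other equilibrium lies within this distance.*

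*(iii) If $m<3$, no step is rejected, and for $k\ge21/\theta$,*
$$\|g_{k+1}\|\le\frac C\theta\|g_k\|^2,\qquad\|x_k-x^\star\|\le C\|g_k\|.$$
*Thus $x_k\to x^\star$ Q-quadratically. Moreover, $\|g_k\|\le2^{-2^j}$ for all integers $j\ge0$ and $k\ge21/\theta+j$.*

**Proof.** By Lemma 3.4 we may assume that $m=2$ or $m\ge3$. Throughout, $\theta$ is small in terms of the permitted constants. Put
$$e_k=\|x_k-x(t_k)\|,\qquad F_k=F(x_k),\qquad\Gamma(t)=\int_0^t\zeta(s)^{m/3}ds.$$

*Part 1: following the trajectory.* Suppose that $t_k<\theta^{-1/8}$, that $\kappa_j=1$ and $e_j\le\theta$ for $j\le k$, and that all steps before step $k$ were accepted. Then $h_j=\theta p(t_j)\le\theta^{3/4}$ for $j\le k$, so Lemma 3.6 applies to these steps. It gives $2\ell_j\le C\theta^{3/4}\le\sqrt\theta$. By Lemma 2.4, step $k$ is accepted and $\kappa_{k+1}=1$.

We sum the last two terms of (3.4) over $j\le k$. For $j=0$ we have $\|\Delta^3x\|\le Ch_0=C\theta^4$. For $j\ge1$ we have $t_j\ge\theta^4$, and so
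$$\|\Delta^3x\|\le h_j^2\int_{t_j}^{t_{j+1}}\|\dddot x\|\,ds\le\theta^2\int_{t_j}^{t_{j+1}}\max\{s^{3/2},s^4\}\|\dddot x\|\,ds.$$
By Lemma 3.5, these terms add up to at most $C\theta^2W(t_{k+1})$. By Lemma 3.3,
$$\sum_{j\le k}h_j^3\|\dot x(t_j)\|^2\le C\theta^2W(t_{k+1}),\qquad\sum_{j\le k}h_j\nu(t_j)\le C\Gamma(t_{k+1}).$$
Also $\sum_{j\le k}h_je_j\le2\theta^{7/8}$. The discrete Gronwall inequality therefore gives
$$e_{k+1}\le C_1\theta^2W(t_{k+1})\exp\big(C_1\Gamma(t_{k+1})\big), \tag{3.9}$$
where $C_1$ depends only on the permitted constants.

The function $\Gamma$ is bounded if $m=2$, equals $\log(1+t)$ if $m=3$, and is at most $C(1+t)^{2(m-3)/(3(m-2))}$ if $m>3$. Accordingly, define
$$T=\begin{cases}\theta^{-1/8},&m=2,\\ \theta^{-\alpha},&m=3,\\ \big(c_2\log(1/\theta)\big)^{3(m-2)/(2(m-3))},&m>3.\end{cases}$$
Choose $\alpha\le1/8$ and $c_2$ so small that the right side of (3.9) is at most $\theta$ whenever $t_{k+1}\le T+1$. Note that $T\le\theta^{-1/8}$ and $\zeta(T)\le CE(\theta)$.

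The induction now continues up to the first index $K$ with $t_K\ge T$. All steps before $K$ are accepted, $\kappa_K=1$, and
$$e_k\le\min\{\theta,CE(\theta)\}\qquad(k\le K). \tag{3.10}$$

For $1\le j<K$ we have $h_j\le t_j$, hence $p(t_{j+1})\le4p(t_j)$, and hence $\int_{t_j}^{t_{j+1}}dt/p(t)\ge\theta/4$. Since $\int_0^\infty dt/p(t)\le5$, it follows that $K\le1+20/\theta\le21/\theta$.

*Part 2: decay of the potential.* Because $\nabla^2f$ is not bounded over the class, (3.10) does not control $F_K$. We estimate it from the discrete dynamics.

Let $k<K$ and $t_k\ge\beta$. By (H4) and (3.10), both $x_k$ and $x_{k+1}$ lie in $B(x_\infty,r/3)$. Then (3.3) and (H3) give
$$F_k-F_{k+1}\ge ch_k\|g_{k+1}\|^2\ge c'h_kF_{k+1}^{2-2/m}. \tag{3.11}$$
Recall that $h_k\le1$ and $F_k\le F_0\le C$. If $m=2$, (3.11) yields
$$F_k\le Ce^{-ct_k}\qquad(k\le K). \tag{3.12}$$

If $m\ge3$, put $a=1-2/m$. We may assume $F_K>0$. When $F_{k+1}\ge F_k/2$, (3.11) gives
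$$F_{k+1}^{-a}-F_k^{-a}\ge aF_k^{-a-1}(F_k-F_{k+1})\ge ch_k.$$
When $F_{k+1}<F_k/2$, the left side is at least $(2^a-1)F_k^{-a}\ge ch_k$. Summation gives
$$F_K^{1/m}\le C\zeta(T). \tag{3.13}$$

Define $\Phi(u)=u^{1/m}+\theta^{1/2}u^{1/(2m)}$. For $m=2$, (3.12) makes $F_K$ smaller than any fixed power of $\theta$. For $m\ge3$ we have (3.13) and $\theta\le CE(\theta)$. In both cases,
$$\Phi(F_K)\le CE(\theta). \tag{3.14}$$

*Part 3: the remaining steps.* We use a variant of the length estimate in [1, 2]. Let $k\ge K$ and $x_k\in B(x_\infty,r/2)$. Since accepted steps have length at most $\sqrt\theta$, the point $x_{k+1}$ lies in $B(x_\infty,r)$. We claim that
$$\|x_{k+1}-x_k\|\le C\big(\Phi(F_k)-\Phi(F_{k+1})\big). \tag{3.15}$$
Only accepted nonzero steps need to be considered, and for these $F_k>F_{k+1}\ge0$.

Suppose that $F_{k+1}\ge F_k/2$. The third term in (2.4), together with (H3), gives $F_k-F_{k+1}\ge c\|s_k\|F_k^{1-1/m}$. By concavity, $\|s_k\|\le C(F_k^{1/m}-F_{k+1}^{1/m})$.

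Suppose instead that $F_{k+1}<F_k/2$. The second term in (2.4) gives $\|s_k\|^2\le CF_k/\lambda_k$. By (2.3) and (H3), either $\lambda_k\ge1$ or $\lambda_k\ge F_k^{1-1/m}/(\beta\theta)$. In both cases $\|s_k\|\le C\Phi(F_k)$. Since $\Phi(F_{k+1})\le2^{-1/(2m)}\Phi(F_k)$, (3.15) follows.

Now $x_K\in B(x_\infty,r/3)$. By (3.14), (3.15) and induction, all later iterates remain in $B(x_\infty,r/2)$, and
$$\sum_{k\ge K}\|x_{k+1}-x_k\|\le CE(\theta).$$
So $x_k$ converges to a point $x^\star$. This point is an equilibrium by Theorem 3.1. By (H3) it is a local minimizer with $F(x^\star)=0$.

For $k\ge K$ we have $\|x_k-x_K\|\le CE(\theta)$, and Lemma 3.3 gives $\|x(t_k)-x_\infty\|\le C\zeta(T)\le CE(\theta)$. Together with (3.10), this proves (i) and (ii).

*Part 4: quadratic convergence.* Let $m=2$ and $k\ge K$, and suppose that $\kappa_k=1$ and $g_k\ne0$. Then $\lambda_k=\|g_k\|/\theta$. As in the analysis under error bounds [21], we compare $x_k$ with a nearby minimizer.

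Take $z$ from Lemma 3.3(a) with $u=x_k$, and put $\delta=\|x_k-z\|$. Then
$$\delta\le2\beta F_k^{1/2}\le2\beta^2\|g_k\|=2\beta^2\theta\lambda_k.$$
Since $\nabla^2f(z)\succeq0$, we get $G_k\succeq-\beta\delta I\succeq-\frac12\lambda_kI$. Since $\|g_k-G_k(x_k-z)\|\le\beta\delta^2/2$, we also get
$$\ell_k\le\delta+\beta\delta^2/\lambda_k\le2\delta.$$
Lemma 2.4 therefore applies with $\omega=2\beta\ell_k\le C\theta\lambda_k$, and $2\ell_k\le8\beta F_K^{1/2}\le\sqrt\theta$. The step is accepted, $\kappa_{k+1}=1$, and (2.6) gives
$$\|s_k\|\le C\|g_k\|,\qquad\|g_{k+1}\|\le C_2\|g_k\|^2/\theta,$$
with a constant $C_2\ge1$. By induction these bounds hold for all $k\ge K$.

By (3.11) and (3.12),
$$\|g_K\|^2\le CF_{K-1}/h_{K-1}\le C\theta^{-4}\exp(-c\theta^{-1/8}).$$
Hence $C_2\|g_K\|/\theta\le1/2$, and so $C_2\|g_{K+j}\|/\theta\le2^{-2^j}$ for $j\ge0$. The gradient norm is at least halved at each step from $K$ on, which gives $\|x_k-x^\star\|\le C\|g_k\|$. For a fixed $f$ we also have $\|g_k\|=O(\|x_k-x^\star\|)$, so the convergence is Q-quadratic. This proves (iii). □

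## 4. Worst-case test problems

Consider any deterministic method that chooses $N$ points adaptively, learns $f$ and its derivatives at those points, and returns an approximation $\hat x$ to $x_\infty$. Algorithm 2.1, with $\theta$ of order $1/N$, is such a method.

To bound the error of all such methods, we hide a small perturbation between the evaluation points, as is usual for initial value problems [10]. For $m\ge3$ we let the perturbation grow along a narrowing ridge of the potential.

**Theorem 4.1.** *Let $m\ge2$ and $\alpha'>0$. There are $\beta$, $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ and every deterministic method with $N$ evaluation points, some two-dimensional problem in $\mathcal P(m,\beta,1)$ has*
$$\|\hat x-x_\infty\|\ge c\cdot\begin{cases}N^{-2},&m<3,\\ N^{-\alpha'},&m=3,\\(\log N)^{-3/(2(m-3))},&m>3.\end{cases}$$

**Proof.** Write points of the plane as $(\xi,y)$, and let $x_0=(3,0)$. Constants in this proof may depend on $m$ and $\alpha'$, but not on $N$ or on the method.

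*The unperturbed potential.* If $m<3$, take $f_0=\xi^2/2$. If $m\ge3$, put $a=m/3$ and $A=\max\{1,\sqrt{2/\alpha'}\}$, and take
$$f_0(\xi,y)=\xi^m\max\{0,1-u^2\}^3,\qquad u=Ay/\xi^a\qquad(\xi>0),$$
with $f_0=0$ for $\xi\le0$.

For $i+j\le3$, the derivative $\partial_\xi^i\partial_y^jf_0$ equals $\xi^{m-i-aj}$ times a bounded function of $u$, almost everywhere in $\xi>0$. For $i+j\le2$ this function is Lipschitz and the exponent is positive. For $i+j=3$ the exponent is nonnegative. Hence $f_0\in C^2$, and its Hessian is Lipschitz on $\xi\le4$.

Where $f_0>0$,
$$\partial_\xi f_0=m\xi^{m-1}(1-u^2)^2(1+u^2),\qquad\partial_yf_0=-6A^2\xi^ay(1-u^2)^2. \tag{4.1}$$
Since $(1-u^2)^2\ge(1-u^2)^{3(1-1/m)}$, we have $\|\nabla f_0\|\ge mf_0^{1-1/m}$ on the whole plane. For every $m$, the trajectory of $f_0$ runs along the $\xi$-axis to the origin.

*The perturbation.* Run the method on $f_0$. Divide $2<\xi<3$ into $2N$ open strips of width $\delta=1/(2N)$, and select $N$ of them, with left edges $\xi_j$, that contain no evaluation point. Fix a nonzero smooth $\chi\ge0$ with compact support in $(0,1)$, and define
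$$\chi_N(\xi)=\sum_j\chi\Big(\frac{\xi-\xi_j}\delta\Big),\qquad f_1=f_0-\delta^3\chi_N(\xi)\sin(y/\delta).$$
The derivatives of $f_1-f_0$ of order $i\le3$ are $O(\delta^{3-i})$. The two potentials agree near every evaluation point, so the method returns the same $\hat x$ for both.

Follow the trajectory of $f_1$ while $2\le\xi\le3$ and $|y|\le\delta$. For large $N$, the derivative $\partial_\xi f_1$ lies between two positive constants. With $s=3-\xi$ as the independent variable,
$$\frac{dy}{ds}=k_1(s)y+k_2(s),\qquad0\le k_1\le C,\qquad c\delta^2\chi_N\le k_2\le C\delta^2\chi_N.$$
Thus $0\le y\le C\delta^2<\delta$ throughout the crossing. Since $\int\chi_N=\frac12\int\chi$, the trajectory reaches $\xi=2$ in bounded time, at a height $y_1$ with
$$cN^{-2}\le y_1\le CN^{-2}. \tag{4.2}$$
From then on it stays in $\xi\le2$, where $f_1=f_0$.

*The perturbed limit.* If $m<3$, the limit is $(0,y_1)$.

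Let $m\ge3$. The boundary of $\{f_0>0\}$ consists of equilibria, so the trajectory remains in this open set. By the estimates (3.1), it converges to a point $(\xi_*,y_*)$ with $f_0(\xi_*,y_*)=0$. From (4.1),
$$\frac{dy}{d\xi}=-\frac{6A^2}m\,\frac{\xi^{1-2a}y}{1+u^2}.$$
Since $u^2<1$ and $y\le2^a$, integration gives
$$y_1\exp\Big(\frac{3A^2}m\int_{\xi_*}^2\xi^{1-2a}d\xi\Big)\le2^a.$$
For $m=3$, (4.2) then yields $\xi_*\ge cN^{-2/A^2}\ge cN^{-\alpha'}$. For $m>3$ it yields $\xi_*^{2-2a}\le C\log N$, where $2a-2=2(m-3)/3$.

In each case the limits for $f_0$ and $f_1$ are separated by at least a constant times the stated bound. The common output $\hat x$ is at least half that distance from one of them.

*Membership in the class.* Conditions (H1) and (H2) hold with a constant independent of $N$. For large $N$, both limits have first coordinate at most $1$, by (4.2) and continuous dependence on initial data. The unit balls about them therefore lie in $\xi\le2$, where $f_1=f_0$, and (H3) holds there. Both trajectories reach $\xi=2$ in bounded time. After that, (H4) follows from (3.1) if $m\ge3$, and from the explicit solution if $m<3$, with a time independent of $N$. So both problems belong to $\mathcal P(m,\beta,1)$ for a suitable $\beta$. □

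The classes increase with $\beta$. Hence, for $r=1$ and all sufficiently large $\beta$, Theorems 3.7 and 4.1 determine the number of evaluations needed by deterministic methods to locate $x_\infty$ within a small distance $\varepsilon$. It is
$$\Theta(\varepsilon^{-1/2})\quad\text{if }m<3,\qquad\exp\big(\Theta(\varepsilon^{-2(m-3)/3})\big)\quad\text{if }m>3.$$
For $m=3$ it is polynomial in $1/\varepsilon$, and the degree cannot be bounded independently of $\beta$. Algorithm 2.1 attains the upper bounds.

## 5. Final remarks

With a different time step control, the Rosenbrock formula of [15] keeps its global and local convergence properties and no longer has nonstationary limit points. On the classes of Definition 3.2 it also approximates the equilibrium selected by the dynamics, with an error of optimal order when $m\ne3$. Its second order accuracy gives the rate $N^{-2}$ for $m<3$, under only a Lipschitz Hessian and without any restriction on the largest eigenvalue.

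The results have several limitations. Theorem 3.7 requires $x_\infty$ to be a local minimizer, and the threshold $\theta_0$ depends on data that are usually unknown. Its constants can be large, because they include the amplification of errors before time $\beta$. For $m=3$ we have not determined the best exponent, and for $m\ge3$ we claim no superlinear rate at a singular minimizer. The lower bounds concern deterministic methods only. Finally, the exponents in (2.3) were chosen for the analysis, and we have not tested them numerically.
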